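\documentclass[superscriptaddress]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}_d}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\emp}{\rho_{\mathrm{emp}}}
\newcommand{\tO}{\tilde O_P}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Flow-based Generative Models Trained with Frozen Noise Sample the Bayesian Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a flow-based generative model trained on $n$ samples, each paired once and for all with a Gaussian noise vector. We ask for the law of the generated density when the data are held fixed and the noise is redrawn, and find that it is the Bayesian posterior. For wide two-layer networks and a nonparametric class of smooth targets in fixed dimension, we prove that the generated density has the same $n^{-1/2}$ fluctuations as a draw from a Dirichlet process posterior. The unknown target is then asymptotically exchangeable with the retrained models. The result extends to stochastic samplers if each noise vector is replaced by an Ornstein--Uhlenbeck path, and it holds for all targets exactly when the relaxation rate of the path equals the stochasticity of the sampler. For affine networks and Gaussian data, we also give versions that are exact at finite sample size, in any dimension.
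\end{abstract}

\maketitle

Flow and diffusion models \cite{song,albergo,lipman,liu} learn a velocity field by regression on interpolations between data and Gaussian noise. The trained model therefore depends on two random inputs. Learning theory has concentrated on the first, the data. The second, the training noise, is usually averaged out or bounded as a Monte Carlo error.

The solvable model of Cui, Krzakala, Vanden-Eijnden and Zdeborov\'a \cite{cui} keeps the noise visible. There, each sample receives a single noise vector, which is reused at all interpolation times. We call this \emph{frozen noise}. The learnt weights pick up a component along a signed sum $\xi$ of the noise vectors, which \cite{cui} interprets as overfitting. This component displaces the generated cluster mean by a squared distance of order $1/n$ per coordinate. The Bayes-optimal error, computed separately in \cite{cui}, has the same order.

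This suggests a question: \emph{given the data, what is the law of the generated density over the training noise?} We show that it is the posterior law of the target. The displacement along $\xi$ is the difference between a posterior draw and the posterior mean. Moreover, this fact requires neither a Gaussian mixture nor a network tailored to the target.

\paragraph*{Main contributions--} We study two-layer networks with a skip connection and unrestricted width, trained separately at each time. We allow a family of samplers indexed by $\eta\ge0$, which contains the probability flow ($\eta=0$) and the reverse diffusion ($\eta=1$).
\begin{itemize}
\item We determine the generated density up to an error $o(n^{-1/2})$ on smooth observables. It is the empirical measure minus an average of explicit, conditionally centered noise terms. The accuracy of the trained network is proved, not assumed.
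\item We show that the noise terms have exactly the covariance of the target when the noise decorrelates at rate $\eta$ in logarithmic signal-to-noise ratio. No other rate has this property for all targets. For the probability flow, the protocol of \cite{cui} is the only noise process that has it.
\item We deduce a Bernstein--von Mises theorem for retraining. In particular, the range of $J$ models trained on the same data covers the true value of an observable with probability tending to $(J-1)/(J+1)$.
\item For affine networks and Gaussian data, we prove non-asymptotic counterparts. One of them applies to $d\gg n$, the regime of \cite{cui}.
\end{itemize}

\subsection*{Related works}

\paragraph{Learning generative flows} The analysis of \cite{cui} was extended to imbalanced mixtures, with infinitely many noise draws, in \cite{aranguri}. The effect of finitely many draws has been computed for the test loss of random features \cite{george} and for the risk of a Gaussian location model \cite{huang}. For general targets, works such as \cite{oko,shallow,huang} bound the error of trained networks. Limit laws are known for parametric score matching, which is efficient \cite{chewi}, and for kernel estimates of the rectified flow map at a point \cite{mena}. These works do not identify the law of a trained model given its data.

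\paragraph{Uncertainty of generative models} Training noise is the largest source of variation between runs in the experiments of \cite{dufour}. Ensembles that vary only the initialization miss the statistical uncertainty of the data, which is usually added by bootstrapping the training set \cite{diefenbacher}. The closest limit theorem is that of Lin and Han \cite{lin}, who show that a synthetic sample from one \emph{fixed} generator fluctuates around it like a Brownian bridge. Our result concerns the fluctuations of the generator itself. To our knowledge, these have not been related to a posterior before.

\paragraph{Posterior sampling by randomization} Solving for a parameter with the noise held fixed is the fiducial argument, which gives a posterior in location-scale models \cite{fraser,hannig}. Perturbing a least-squares objective does so in linear Gaussian models \cite{bardsley,osband}. The variance factor $1+1/m$ for $m$ frozen simulations is classical in parametric estimation \cite{mcfadden}. Our nonparametric benchmark is the Bayesian bootstrap \cite{rubin,lo}, in a weak norm as in \cite{castillo}.

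\paragraph{Borrowed tools} The pairing of noise paths with samplers is a continuous-time form of the non-Markovian forward processes of \cite{ddim}. The use of undersmoothing and first-order optimality to linearize a plug-in estimator follows \cite{shen,vdl}. The treatment of wide networks follows \cite{barron,bach}.

\section{Setting}
\label{sec:setting}

We write $\rho(\phi)=\int\phi\,d\rho$ and $\rho_0=\mathcal N(0,\Id)$. The data $x_1^1,\dots,x_1^n$ are independent draws from a target $\rho_1$ on $\R^d$, with empirical measure $\emp$.

\paragraph{Interpolants and noise paths} Let $\alpha,\beta\in C^2([0,1])$ satisfy $\alpha_0=\beta_1=1$, $\alpha_1=\beta_0=0$, $\dot\alpha\le0\le\dot\beta$ and $\omega\equiv\alpha\dot\beta-\dot\alpha\beta>0$ on $[0,1]$. Then $\beta_t\asymp t$ and $\alpha_t\asymp1-t$. Both schedules used in \cite{cui} qualify.

A \emph{noise path} is a jointly measurable process $(z_t)_{0<t<1}$, independent of $x_1\sim\rho_1$, with $z_t\sim\rho_0$ for each $t$. It defines the input, label, velocity and residual
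\begin{align}
x_t=\alpha_tz_t+\beta_tx_1,\qquad y_t=\dot\alpha_tz_t+\dot\beta_tx_1,\qquad b_t(x)=\E[y_t\mid x_t=x],\qquad r_t=y_t-b_t(x_t).
\end{align}
The field $b_t$ and the law $\rho_t$ of $x_t$ do not depend on the time correlations of $z$. For $\kappa\ge0$, the \emph{$\kappa$-noise} is the continuous centered Gaussian path with
\begin{align}
\E[z_sz_t^\top]=e^{-\kappa|\ell_t-\ell_s|}\,\Id,\qquad \ell_t=\log(\beta_t/\alpha_t).
\end{align}
The $0$-noise is constant in time, as in \cite{cui}. The $1$-noise corresponds to one trajectory of the forward diffusion.

\paragraph{Samplers} For $\eta\ge0$, the $\eta$-sampler is
\begin{align}
\label{eq:sampler}
dX_t=B_t(X_t)\,dt+\sqrt{2\epsilon_t}\,dW_t,\qquad B_t(x)=(1+\eta)b_t(x)-\eta\frac{\dot\beta_t}{\beta_t}x,\qquad \epsilon_t=\eta\frac{\alpha_t\omega_t}{\beta_t}.
\end{align}
Since $\omega_tz_t=\dot\beta_tx_t-\beta_ty_t$ and $\nabla\log\rho_t(x)=-\E[z_t\mid x_t=x]/\alpha_t$, we have $B_t=b_t+\epsilon_t\nabla\log\rho_t$. Hence \eqref{eq:sampler} carries $\rho_s$ to $\rho_t$ for $0<s\le t\le1$, and also for $s=0$ if $\eta=0$ \cite{albergo}.

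\paragraph{Data model} We assume that
\begin{align}
\label{eq:target}
\rho_1(x)\propto\exp\Big(-\frac{|x|^2}{2\sigma^2}+h(x)\Big),
\end{align}
where $\sigma>0$ and $h$ is smooth, with each derivative of order at least one bounded. Neither $\sigma$ nor $h$ is known to the learner. The class contains every compactly supported law convolved with $\mathcal N(0,\sigma^2\Id)$. The mixture of \cite{cui} is the case $h(x)=\log\cosh(\mu^\top x/\sigma^2)$.

\paragraph{Network architecture} We widen the network of \cite{cui}, untie its weights and add biases:
\begin{align}
v(x)=c\,x+\sum_{l=1}^Nu_l\,\varphi(w_l^\top x+a_l),\qquad c\in\R,\quad u_l\in\R^d,\quad \theta_l=(w_l,a_l)\in\R^{d+1}.
\end{align}
The width $N$ is finite but unrestricted. The network represents the velocity; because of the skip connection, representing the denoiser would give the same class. Let $\|v\|$ be the infimum of $|c|+\sum_l|u_l|\langle\theta_l\rangle$ over all representations of $v$, in one of two cases:
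\begin{itemize}
\item $\varphi=\mathrm{ReLU}$ and $\langle\theta\rangle=|\theta|$. This amounts to weight decay on both layers. We then set $k=1$.
\item $\varphi=\tanh$ and $\langle\theta\rangle=(1+|\theta|^2)^{k/2}$, for an integer $k\ge2$.
\end{itemize}
In both cases $\|\cdot\|$ is a norm, $v$ is $\|v\|$-Lipschitz, and $|v(x)|\le\|v\|\sqrt{1+|x|^2}$. For $\tanh$, the derivatives of $v$ of orders $1$ to $k$ are bounded by $C\|v\|$.

\paragraph{Training and generation} Each sample $x_1^i$ receives $m$ independent copies $z^{i1},\dots,z^{im}$ of the noise path, where $1\le m\le n$. The main case is $m=1$. At time $t$, the learnt velocity $\hat b_t$ is any network within $\lambda^2$ of the infimum of
\begin{align}
\label{eq:risk}
\hat{\mathcal R}_t(v)=\frac1{nm}\sum_{i,j}\big|v(x_t^{ij})-y_t^{ij}\big|^2+\lambda\|v\|,
\end{align}
chosen measurably in $t$ and the training set. We run \eqref{eq:sampler} with $\hat b$ in place of $b$ on $[\delta,1-\delta]$, starting from $\rho_0$, and call the final law $\hat\rho_1$. Here $\delta=0$ if $\eta=0$, and $\delta=1/n$ otherwise.

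\paragraph{Asymptotic limit} We let $n\to\infty$ with $d$, $\eta$, the schedule, the target and the law of the noise fixed, and take
\begin{align}
\label{eq:lambda}
\lambda=n^{-\gamma},\qquad \frac12<\gamma<\frac12+\frac1{2d+4}.
\end{align}
For $\eta>0$, either activation may be used. For $\eta=0$, we use $\tanh$ and require $\gamma(1-\frac1{2k})>\frac12$, which is compatible with \eqref{eq:lambda} whenever $k>(d+3)/2$. These conditions are in force everywhere except in Proposition \ref{prop:exact}. Constants $c,C$ do not depend on $n$, $m$ or $t$. The symbols $\lesssim$ and $\tO$ denote bounds, and bounds in probability, up to a factor $C\log^Cn$.

\paragraph{Observables} Fix an open ball $\Omega$ of arbitrary radius and set $q=k+d+2$. Let $\HH$ be the closure of $C_c^\infty(\Omega)$ in the Sobolev space $H^{q+d+1}(\R^d)$. It embeds continuously in $C^{q+1}$. We regard measures as elements of the dual Hilbert space $\HH^*$, with norm $\|\nu\|_*=\sup_{\|\phi\|_\HH\le1}|\nu(\phi)|$.

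\section{Learning}

We first describe the error $e_t=\hat b_t-b_t$ at a single time. Let $\mathcal S$ be the set of $C^q$ vector fields $g$ with $|g(0)|\le1$ whose partial derivatives of orders $1$ to $q$ are bounded by $1$.

\begin{theorem}
\label{thm:learn}
(\textbf{Overlaps of the learnt velocity}) Uniformly in $t\in(0,1)$, we have $\E\|\hat b_t\|^2\lesssim1$, $\E\,\rho_t(|e_t|^2)\lesssim\lambda$, and
\begin{align}
\label{eq:overlap}
\E\sup_{g\in\mathcal S}\Big|\rho_t(g\cdot e_t)-\frac1{nm}\sum_{i,j}g(x_t^{ij})\cdot r_t^{ij}\Big|\lesssim\lambda.
\end{align}
\end{theorem}

The proof is in Appendix \ref{app:learn}. The $L^2$ bound on $e_t$ is only slightly better than $n^{-1/4}$. Its overlaps with smooth fields are nevertheless determined to precision $o(n^{-1/2})$, by a sum over the training set in which the network does not appear. This is the counterpart, for wide networks, of the finding in \cite{cui} that the learnt weights depend on the training set through two sums. The window \eqref{eq:lambda} makes $\lambda$ large enough to control the network and small enough to leave no bias at order $n^{-1/2}$.

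\section{Generative process}

We now follow these errors through the sampler. For an observable $\phi$, let $\psi_t(x)=\E[\phi(X_1)\mid X_t=x]$ under the exact dynamics \eqref{eq:sampler}. To a sample and its noise path we associate
\begin{align}
\label{eq:zeta}
\zeta(\phi)=\phi(x_1)-\rho_1(\phi)-(1+\eta)\int_0^1\nabla\psi_t(x_t)\cdot r_t\,dt .
\end{align}
By Lemma \ref{lem:reg} below, $\|\zeta\|_*\le C(1+\int_0^1|r_t|dt)$, so $\zeta$ is a square-integrable element of $\HH^*$. Let $\zeta^{ij}$ be the copy built from $(x_1^i,z^{ij})$.

\begin{theorem}
\label{thm:gen}
(\textbf{Generated density}) For every noise path,
\begin{align}
\Big\|\hat\rho_1-\emp+\frac1{nm}\sum_{i,j}\zeta^{ij}\Big\|_*=
\begin{cases}\tO(\lambda)&\text{if }\eta>0,\\ \tO(\lambda^{1-1/(2k)})&\text{if }\eta=0.\end{cases}
\end{align}
In both cases the right-hand side is $o_P(n^{-1/2})$.
\end{theorem}

The proof is in Appendix \ref{app:gen}. The statement is most transparent for the protocol of \cite{cui}, where $\eta=0$, $m=1$ and $z_t\equiv z$. Then $y_t=\dot x_t$, and the integrand in \eqref{eq:zeta} equals $\frac d{dt}\psi_t(x_t)$. If $T$ is the exact flow map from time $0$ to time $1$, we get $\zeta(\phi)=\phi(Tz)-\rho_1(\phi)$, and so
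\begin{align}
\hat\rho_1-\emp=\rho_1-\frac1n\sum_{i=1}^n\delta_{Tz^i}+o_P(n^{-1/2}).
\end{align}
The points $Tz^i$ form a second sample from the target, independent of the data. The learner never sees them, since $T$ is unknown. Training nevertheless displaces the model from $\emp$ by an independent copy of the unknown error $\rho_1-\emp$.

The next theorem determines when this persists. We call a noise path \emph{calibrated} for the $\eta$-sampler if $\E\,\zeta(\phi)^2=\Var_{\rho_1}(\phi)$ for all $\phi\in C_c^\infty(\R^d)$ and all targets \eqref{eq:target}.

\begin{theorem}
\label{thm:match}
(\textbf{Matching the noise to the sampler})
\begin{enumerate}
\item[(i)] For every noise path and every $\eta$, $\E[\zeta\mid x_1]=0$.
\item[(ii)] The $\kappa$-noise is calibrated for the $\eta$-sampler if and only if $\kappa=\eta$.
\item[(iii)] An arbitrary noise path is calibrated for the $0$-sampler if and only if, almost surely, it is constant outside a null set of times.
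\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:match}. It also quantifies the effect of a mismatch. For the target $\mathcal N(0,\Id)$ and a linear observable, the ratio $\E\,\zeta(\phi)^2/\Var_{\rho_1}(\phi)$ is, for every schedule,
\begin{align}
\label{eq:V}
V(\eta,\kappa)=2(1+\eta)^2\iint_{0<\vartheta<\vartheta'<\pi/2}(\sin\vartheta\sin\vartheta')^{1+\eta}\Big(\frac{\tan\vartheta}{\tan\vartheta'}\Big)^{\kappa}d\vartheta\,d\vartheta' .
\end{align}
Constant noise with the reverse diffusion gives $V(1,0)=\pi^2/4$. Diffusion paths with the probability flow give $V(0,1)=2\log2-1$. As $\kappa\to\infty$, the noise decorrelates across times and $V\to0$. These protocols have the same regression problem, in law, at each fixed time, so no analysis of a single denoiser can tell them apart.

\section{Bayesian baseline}

Give the target a Dirichlet process prior with any fixed finite base measure, and let $\rho_{\mathrm{post}}$ be a draw from the posterior. Let $\GG$ be the $\rho_1$-Brownian bridge, the centered Gaussian element of $\HH^*$ with $\E\,\GG(\phi)^2=\Var_{\rho_1}(\phi)$. We write $d_{\mathrm{BL}}$ for the bounded Lipschitz distance between laws on $\HH^*$, and $\mathcal D=(x_1^1,\dots,x_1^n)$.

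\begin{theorem}
\label{thm:bvm}
(\textbf{Retraining samples the posterior}) Let $m=1$, and use the $\eta$-noise with the $\eta$-sampler. Then, in probability,
\begin{align}
\label{eq:bvm}
d_{\mathrm{BL}}\Big(\mathrm{Law}\big(\sqrt n(\hat\rho_1-\emp)\mid\mathcal D\big),\ \mathrm{Law}\big(\sqrt n(\rho_{\mathrm{post}}-\emp)\mid\mathcal D\big)\Big)\longrightarrow0,
\end{align}
and both conditional laws converge to that of $\GG$. For a general noise path, \eqref{eq:bvm} holds for all targets and all $\Omega$ if and only if the path is calibrated.
\end{theorem}

\begin{corollary}
\label{cor:exch}
(\textbf{Exchangeability with the target}) Use the $\eta$-noise with the $\eta$-sampler.
\begin{enumerate}
\item[(i)] Let $m=1$, and train $J$ models on the same data with independent noise. Then $\sqrt n(\rho_1-\emp,\hat\rho_1^{(1)}-\emp,\dots,\hat\rho_1^{(J)}-\emp)$ converges in law to $J+1$ independent copies of $\GG$. For each nonzero $\phi\in\HH$,
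\begin{align}
\Pr\Big(\min_j\hat\rho_1^{(j)}(\phi)\le\rho_1(\phi)\le\max_j\hat\rho_1^{(j)}(\phi)\Big)\longrightarrow\frac{J-1}{J+1}.
\end{align}
\item[(ii)] For fixed $m$, $\sqrt n(\hat\rho_1-\rho_1)$ converges in law to $\sqrt{1+1/m}\;\GG$. If $m\to\infty$, the limit is $\GG$, and this holds for every noise path.
\end{enumerate}
\end{corollary}

Both statements are proved in Appendix \ref{app:bayes}. Part (ii) supplies the constant in the comparison with Bayesian inference. With one frozen noise per sample, the model has the limiting variance of a posterior draw, which is twice that of the posterior mean. With many, it has that of the posterior mean.

These results concern fixed $d$. For affine networks, no limit is needed.

\begin{proposition}
\label{prop:exact}
(\textbf{Exact statements at finite $n$ and $d$}) Let $\eta=0$, $m=1$, $z_t^i\equiv z^i$ and $\lambda=0$. Let $\bar x_t$ be the mean of the $x_t^i$, where $x_0^i=z^i$, and let $S_t=\sum_i|x_t^i-\bar x_t|^2$.
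\begin{enumerate}
\item[(i)] Let $\rho_1=\mathcal N(\mu,\sigma^2\Id)$ and $(n-1)d\ge2$. Minimize \eqref{eq:risk} over $v(x)=cx+u$. Then $\hat\rho_1=\mathcal N(\hat\mu,\hat\sigma^2\Id)$, with
\begin{align}
\hat\sigma^2=S_1/S_0,\qquad\hat\mu=\bar x_1-\hat\sigma\,\bar x_0 .
\end{align}
Given $\mathcal D$, the law of $(\hat\mu,\hat\sigma)$ is exactly the posterior for the prior $d\mu\,d\sigma/\sigma$.
\item[(ii)] Let $\rho_1$ be any nondegenerate Gaussian and $n\ge d+2$. Minimize \eqref{eq:risk} over all affine fields. Let $\Gamma_1$ be the Gaussian with the empirical mean and covariance of the data. Let $\mathsf D$ be any divergence invariant under invertible affine maps, such as relative entropy or total variation. Then the law of $\mathsf D(\hat\rho_1,\Gamma_1)$ given $\mathcal D$ is exactly the law of $\mathsf D(\rho_1,\Gamma_1)$ over datasets.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:exact}. Part (i) explains the vector $\xi=\sum_is^iz^i$ of \cite{cui}, where $s^i=\pm1$ are the cluster labels. In the heuristic solution given there, the hidden unit outputs $s^i$ on sample $i$. Under that ansatz, which we do not prove, multiplying each pair by $s^i$ turns the unregularized training problem into that of part (i). The generated cluster mean is then $\frac1n\sum_is^ix_1^i-\hat\sigma\xi/n$, which is a posterior draw of $\mu$ given the labeled data.

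\section*{Conclusion}

With one frozen noise path per sample, matched to the sampler, a trained generative model behaves as a draw from the posterior. Its variation between training runs then reproduces the statistical uncertainty about the target, although no prior is specified and the data are never resampled.

The general result has several limits. It concerns smooth targets and observables, near-global minimizers, a separate network at each time, and continuous-time sampling. Its remainder improves on $n^{-1/2}$ only by a power of $n$ that is small when $d$ is large. For the deterministic sampler we needed a smooth activation, and we do not know whether ReLU networks satisfy the theorem in that case.

\begin{thebibliography}{99}
\bibitem{song} Y. Song, J. Sohl-Dickstein, D. Kingma, A. Kumar, S. Ermon, B. Poole. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
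\bibitem{albergo} M. Albergo, N. Boffi, E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.
\bibitem{lipman} Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.
\bibitem{liu} X. Liu, C. Gong, Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. ICLR, 2023.
\bibitem{cui} H. Cui, F. Krzakala, E. Vanden-Eijnden, L. Zdeborov\'a. Analysis of learning a flow-based generative model from limited sample complexity. ICLR, 2024. arXiv:2310.03575.
\bibitem{aranguri} S. Aranguri, F. Insulla. Phase-aware training schedule simplifies learning in flow-based generative models. arXiv:2412.07972.
\bibitem{george} A. J. George, R. Veiga, N. Macris. Denoising score matching with random features: insights on diffusion models from precise learning curves. arXiv:2502.00336.
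\bibitem{huang} D. Huang, T. Li, J. Huang. Conditional flow matching: statistical guarantees and stability of generation. arXiv:2612.42058.
\bibitem{oko} K. Oko, S. Akiyama, T. Suzuki. Diffusion models are minimax optimal distribution estimators. ICML, 2023.
\bibitem{shallow} F. Liu, Y. Yang, W. Zhu. Diffusion score estimation with shallow neural networks: regularity, approximation, and finite-sample rates. arXiv:2610.27206.
\bibitem{chewi} S. Chewi, A. Kalavasis, A. Mehrotra, O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161.
\bibitem{mena} G. Mena, A. K. Kuchibhotla, L. Wasserman. Statistical properties of rectified flow. arXiv:2511.03193.
\bibitem{dufour} N. Dufour, A. Efros, P. P\'erez. The FID lottery: quantifying hidden randomness in generative-model evaluation. arXiv:2606.20536.
\bibitem{diefenbacher} S. Diefenbacher, S. Palacios Schweitzer, G. Kasieczka. Generative models and statistical validation. arXiv:2605.30453.
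\bibitem{lin} Z. Lin, F. Han. Generative bootstrap processes. arXiv:2609.13471.
\bibitem{fraser} D. A. S. Fraser. \emph{The Structure of Inference}. Wiley, 1968.
\bibitem{hannig} J. Hannig, H. Iyer, R. Lai, T. Lee. Generalized fiducial inference: a review and new results. J. Amer. Statist. Assoc. 111, 2016.
\bibitem{bardsley} J. Bardsley, A. Solonen, H. Haario, M. Laine. Randomize-then-optimize: a method for sampling from posterior distributions in nonlinear inverse problems. SIAM J. Sci. Comput. 36, 2014.
\bibitem{osband} I. Osband, J. Aslanides, A. Cassirer. Randomized prior functions for deep reinforcement learning. NeurIPS, 2018.
\bibitem{mcfadden} D. McFadden. A method of simulated moments for estimation of discrete response models without numerical integration. Econometrica 57, 1989.
\bibitem{rubin} D. Rubin. The Bayesian bootstrap. Ann. Statist. 9, 1981.
\bibitem{lo} A. Lo. A large sample study of the Bayesian bootstrap. Ann. Statist. 15, 1987.
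\bibitem{castillo} I. Castillo, R. Nickl. Nonparametric Bernstein--von Mises theorems in Gaussian white noise. Ann. Statist. 41, 2013.
\bibitem{ddim} J. Song, C. Meng, S. Ermon. Denoising diffusion implicit models. ICLR, 2021.
\bibitem{shen} X. Shen. On methods of sieves and penalization. Ann. Statist. 25, 1997.
\bibitem{vdl} M. van der Laan, D. Benkeser, W. Cai. Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. Int. J. Biostat. 19, 2023.
\bibitem{barron} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans. Inform. Theory 39, 1993.
\bibitem{bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. J. Mach. Learn. Res. 18, 2017.
\bibitem{vw96} A. van der Vaart, J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\bibitem{vw11} A. van der Vaart, J. Wellner. A local maximal inequality under uniform entropy. Electron. J. Statist. 5, 2011.
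\bibitem{bousquet} O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. C. R. Math. 334, 2002.
\bibitem{bvdg} P. B\"uhlmann, S. van de Geer. \emph{Statistics for High-Dimensional Data}. Springer, 2011.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:learn}}
\label{app:learn}

Throughout Appendices \ref{app:learn} and \ref{app:gen}, $n$ is large and $R=\log n$.

\subsection{Regularity of the exact model}

\begin{lemma}
\label{lem:reg}
The following hold uniformly in $t$. The vectors $x_t,y_t,r_t$ are sub-Gaussian. The density $\rho_t$ is bounded below on each ball. The vector $b_t(0)$ and each spatial derivative of $b_t$ of order at least one are bounded. If $\|\phi\|_\HH\le1$, then $\|\psi_t\|_{C^{q+1}}\le C$, $\|\psi_t-\phi\|_\infty\le C(1-t)$, and
\begin{align}
\label{eq:kolm}
\partial_t\psi_t+B_t\cdot\nabla\psi_t+\epsilon_t\Delta\psi_t=0 .
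\end{align}
\end{lemma}

\begin{proof}
Put $D_t=\alpha_t^2+\sigma^2\beta_t^2$, $c_t=\sigma^2\beta_t/D_t$ and $h_t(x)=\log\E\exp h(x+\sigma\alpha_tD_t^{-1/2}Z)$, with $Z\sim\rho_0$. When $h=0$, the law of $x_1$ given $x_t=x$ is $\mathcal N(c_tx,\sigma^2\alpha_t^2D_t^{-1}\Id)$. Tilting by $e^h$ and integrating by parts gives
\begin{align}
\rho_t(x)=C\,D_t^{-d/2}e^{-|x|^2/(2D_t)+h_t(c_tx)},\qquad b_t(x)=\frac{\dot D_t}{2D_t}x+\frac{\sigma^2\alpha_t\omega_t}{D_t}(\nabla h_t)(c_tx).
\end{align}
Each derivative of $h_t$ of positive order is a polynomial in tilted expectations of products of derivatives of $h$, and is therefore bounded. Also $\rho_1$ is sub-Gaussian, since $h$ is Lipschitz. This proves the claims on $x_t,y_t,r_t,\rho_t$ and $b_t$.

The noise in \eqref{eq:sampler} is additive, so $X_1$ is pathwise a smooth function of the starting point $X_t$. Each derivative of the flow solves a linear equation with matrix $(1+\eta)\nabla b-\eta(\dot\beta/\beta)\Id$. The forcing is a polynomial in lower derivatives of the flow and bounded derivatives of $b$. Since $\eta\dot\beta/\beta\ge0$, Gr\"onwall's inequality and induction bound each derivative by a deterministic constant, independent of the starting time. This bounds $\|\psi_t\|_{C^{q+1}}$, and \eqref{eq:kolm} is Kolmogorov's backward equation. Finally, $B_t\cdot\nabla\phi+\epsilon_t\Delta\phi$ is bounded for $t\ge1/2$, because $\phi$ vanishes outside $\Omega$. It\^o's formula then bounds $\psi_t-\phi$.
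\end{proof}

In particular, $b_t$ and $\nabla\psi_t$ belong to $C\mathcal S$.

\subsection{Approximation}

\begin{lemma}
\label{lem:approx}
For each $g\in\mathcal S$ there is a network $\tilde g$ with $\|\tilde g\|\le CR^C$ and $\sup_{|x|\le R}|g-\tilde g|\le1/n$. Consequently $\|g-\tilde g\|_{L^2(\rho_t)}\le C/n$.
\end{lemma}

\begin{proof}
We follow \cite{barron}. Let $G(x)=\chi(x/R)g(x)$, where $\chi\in C_c^\infty$ equals $1$ on the unit ball. Since $q>k+1+d/2$, the Cauchy--Schwarz inequality gives
\[
\int(1+|w|)^{k+1}|\hat G(w)|\,dw\le C\|G\|_{H^q}\le CR^{1+d/2}.
\]
By Fourier inversion, each coordinate of $G$ is a mixture of functions $F(w^\top x)$ with $F=\cos(\cdot+\vartheta)$. Put $S=(1+|w|)R$, so that $s=w^\top x$ lies in $[-S,S]$ when $|x|\le R$.

For ReLU, Taylor's formula reads
\[
F(s)=F(-S)+F'(-S)(s+S)_++\int_{-S}^SF''(a)(s-a)_+\,da .
\]
This is a mixture of units with total penalty at most $CS^2$.

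For $\tanh$, let $\Lambda(s)=\tanh(s+1)-\tanh(s-1)$. This function is even and $O(e^{-2|s|})$. Hence $\int\Lambda(s-a)F(a)\,da=c_\Lambda F(s)$, where $c_\Lambda=\int\Lambda(a)\cos a\,da=2\pi\sin(1)/\sinh(\pi/2)\ne0$. Restricting to $|a|\le S+R^2$ creates an error $O(e^{-2R^2})$ and leaves a total penalty at most $C(S+R^2)^{k+1}$.

Integrating over $w$ gives a mixture of units with penalty at most $CR^C$ and error $o(1/n)$. On $\{|x|\le R\}$, such a mixture is a uniform limit of finite sums with the same penalty bound. The $L^2$ bound follows from linear growth and the sub-Gaussian tail of $\rho_t$.
\end{proof}

\subsection{Uniform deviations}

Fix $t$ and drop it from the notation. Let $P_n$ be the average over the $nm$ training points, $P$ the population mean, and $|v|_2=\|v\|_{L^2(\rho_t)}$. Set
\[
p=\frac{2(d+1)}{d+3}<2,\qquad \varrho=n^{-1/(2+p)}.
\]
Then $\varrho^2=n^{-1/2-1/(2d+4)}$, so $\varrho^2/\lambda$ is a negative power of $n$.

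We use three standard facts about separable classes of functions bounded by $1$.
\begin{enumerate}
\item[(a)] If the $L^2(Q)$ covering numbers of a class are at most $C\varepsilon^{-V}$, then the logarithms of those of its closed convex hull are at most $C'\varepsilon^{-2V/(V+2)}$, where $C'$ depends only on $C$ and $V$ \cite[Theorem 2.6.9]{vw96}.
\item[(b)] Suppose the logarithmic $L^2(Q)$ covering numbers are at most $C\varepsilon^{-p}$ for all $Q$, and $Pf^2<a^2<1$ on the class. For $n$ independent points, $Y=\sup_f|(P_n-P)f|$ satisfies $\E Y\le C'(a^{1-p/2}n^{-1/2}+a^{-p}n^{-1})$ \cite[Theorem 2.1]{vw11}.
\item[(c)] In the same setting, $Y\le C(\E Y+a\sqrt{s/n}+s/n)$ with probability at least $1-e^{-s}$ \cite{bousquet}.
\end{enumerate}

\begin{lemma}
\label{lem:dev}
With probability at least $1-Ce^{-cR^2}$, all training points satisfy $|x^{ij}|,|r^{ij}|\le R$, and all networks $v,v'$ satisfy
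\begin{align}
\label{eq:dev}
|P_n(v\cdot r)|\le CR^2\big(\varrho|v|_2+\varrho^2\|v\|\big),\qquad
|(P_n-P)(v\cdot v')|\le CR^2\|v'\|\big(\varrho|v|_2+\varrho^2\|v\|\big).
\end{align}
\end{lemma}

\begin{proof}
The first claim is a union bound. The measure $P_n$ is an average of $m\le n$ empirical measures of independent points, so another union bound reduces \eqref{eq:dev} to $m=1$. By homogeneity, take $\|v\|=\|v'\|=1$.

Consider the normalized units $\varphi(w^\top x+a)/(2R\langle\theta\rangle)$ on $\{|x|\le R\}$, with the supremum norm. For ReLU, they form a Lipschitz image of the sphere $S^d$. For $\tanh$, their gradient in $\theta$ is at most $C/(1+|\theta|^2)$, so by stereographic projection they lie in a Lipschitz image of $S^{d+1}$. In both cases the covering numbers are at most $C\varepsilon^{-(d+1)}$. Each coordinate of $v/(2R)$ lies in the closed symmetric convex hull of these units and the coordinates of $x/(2R)$.

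Let $A=\{|x|\le R,\ |r|\le R\}$. Let $\mathcal F$ consist of the functions $1_A\,v\cdot r/(4R^2)$ and $1_A\,v\cdot v'/(4R^2)$. They are bounded by $1$ and have $L^2(P)$ norm at most $|v|_2/(2R)$. Each is a sum of $d$ products of bounded factors, so (a) gives the entropy bound required in (b).

For $a\ge\varrho$, the bound in (b) is at most $Ca\varrho$. Apply (c) with $s=n\varrho^2\gg R^2$ to the $O(\log n)$ subclasses $\{f:Pf^2<a^2\}$, for $a=\varrho,2\varrho,4\varrho,\dots$ below $1$. This gives
\[
|(P_n-P)f|\le C\big(\varrho\|f\|_{L^2(P)}+\varrho^2\big)\qquad\text{for all }f\in\mathcal F .
\]
Removing $1_A$ does not change the empirical means, and changes the population means by at most $Ce^{-cR^2}\le\varrho^2$. Since $P(v\cdot r)=0$, the lemma follows.
\end{proof}

\subsection{The trained network}

Work on the event of Lemma \ref{lem:dev}. Let $\tilde b$ approximate $b$ as in Lemma \ref{lem:approx}, with $\|\tilde b\|\le L=CR^C$ and $L\ge1$. For any network $v$ with $\|v\|\le4L$, \eqref{eq:dev} gives
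\begin{align}
\hat{\mathcal R}(\tilde b+v)-\hat{\mathcal R}(\tilde b)
&=P_n|v|^2-2P_n(v\cdot r)-2P_n\big(v\cdot(b-\tilde b)\big)+\lambda\big(\|\tilde b+v\|-\|\tilde b\|\big)\notag\\
&\ge\tfrac12|v|_2^2+\lambda\big(\|v\|-2L\big)-CR^4L^2\varrho^2 .
\label{eq:basic}
\end{align}
We localize by convexity, as in \cite{bvdg}. Take $v=s(\hat b-\tilde b)$, with $s\in(0,1]$ the largest value for which $\|v\|\le4L$. As $\hat{\mathcal R}$ is convex on the vector space of networks, the left side of \eqref{eq:basic} is at most $\lambda^2$. For large $n$ we have $\lambda^2+CR^4L^2\varrho^2\le\lambda L$, and so
\[
\tfrac12|v|_2^2+\lambda\|v\|\le3\lambda L .
\]
Thus $\|v\|<4L$, which forces $s=1$ and $v=\hat b-\tilde b$. It follows that $\|\hat b\|\le4L$ and $|e|_2^2\lesssim\lambda$.

Now let $g\in\mathcal S$. Near-optimality gives $\hat{\mathcal R}(\hat b\pm\lambda\tilde g)\ge\hat{\mathcal R}(\hat b)-\lambda^2$. Expanding the square,
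\[
2\big|P_n\big(\tilde g\cdot(y-\hat b)\big)\big|\le\lambda\big(1+P_n|\tilde g|^2+\|\tilde g\|\big)\lesssim\lambda .
\]
Since $y-\hat b=r-v+(b-\tilde b)$, this gives $|P_n(\tilde g\cdot r)-P_n(\tilde g\cdot v)|\lesssim\lambda$. By \eqref{eq:dev},
\[
|(P_n-P)(\tilde g\cdot v)|\lesssim\varrho\sqrt\lambda+\varrho^2\lesssim\lambda .
\]
Replacing $\tilde g$ by $g$ and $v$ by $e$ costs $\lesssim1/n$. Hence $|P(g\cdot e)-P_n(g\cdot r)|\lesssim\lambda$, uniformly in $g\in\mathcal S$.

It remains to treat the complementary event. Comparison with the zero network always gives
\begin{align}
\label{eq:crude}
\|\hat b_t\|\le\lambda+\lambda^{-1}P_n|y_t|^2 .
\end{align}
So the three random variables in the theorem have second moments at most $n^C$. By Cauchy--Schwarz, the complementary event contributes at most $n^Ce^{-cR^2}=o(\lambda)$ to their means. \qed

By \eqref{eq:crude}, every power of $\|\hat b_t\|$ is almost surely integrable in $t$. The learnt sampler is therefore well posed.

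\section{Proof of Theorem \ref{thm:gen}}
\label{app:gen}

All bounds below are uniform over $\|\phi\|_\HH\le1$. Put
\[
I=[\delta,1-\delta],\qquad g_t=(1+\eta)\nabla\psi_t\cdot e_t,\qquad \mathcal L(\phi)=\int_I\rho_t(g_t)\,dt .
\]
Apply \eqref{eq:overlap} to $\nabla\psi_t\in C\mathcal S$ and integrate over $I$. Extending the integral of the empirical term to $[0,1]$ costs $O(\delta)$ in expectation. By \eqref{eq:zeta},
\[
\mathcal L(\phi)=\emp(\phi)-\rho_1(\phi)-\frac1{nm}\sum_{i,j}\zeta^{ij}(\phi)+\tO(\lambda).
\]
It therefore suffices to bound $\hat\rho_1(\phi)-\rho_1(\phi)-\mathcal L(\phi)$.

\subsection{Stochastic samplers}

Let $\eta>0$, and fix the training set. Let $\PP$ be the law on paths over $I$ of the exact sampler started from $\rho_\delta$. Let $\hat\PP$ be that of the learnt sampler started from $\rho_0$. The squared Hellinger distance $\mathsf H^2=\int(\sqrt{d\PP}-\sqrt{d\hat\PP})^2$ is at most the relative entropy, so Girsanov's theorem gives
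\begin{align}
\mathsf H^2\le\mathrm{KL}(\rho_\delta\|\rho_0)+\int_I\frac{(1+\eta)^2}{4\epsilon_t}\rho_t(|e_t|^2)\,dt=\tO(\lambda).
\end{align}
Here $\mathrm{KL}(\rho_\delta\|\rho_0)=O(\delta^2)$ by convexity, and we used $1/\epsilon_t\le C/(1-t)$ with Theorem \ref{thm:learn}. The identity $a^2-b^2=(a-b)^2+2b(a-b)$ gives, for every bounded path functional $G$,
\begin{align}
\label{eq:hell}
|\hat\PP(G)-\PP(G)|\le\mathsf H^2\|G\|_\infty+2\mathsf H\,\|G\|_{L^2(\PP)} .
\end{align}

We next bound the probability of $O=\{\sup_I|X_t|\ge R\}$. Under $\PP$, set
\[
U_t=\beta_t^{-\eta}\int_\delta^t\beta_s^\eta\sqrt{2\epsilon_s}\,dW_s .
\]
The integral is a Gaussian martingale with variance at most $Ct^{2\eta}$. On each of the $O(\log n)$ dyadic intervals covering $I$, $\sup|U_t|$ is therefore sub-Gaussian with a fixed constant. The difference $Y=X-U$ solves
\[
\dot Y=(1+\eta)b_t(Y+U)-\eta(\dot\beta/\beta)Y .
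\]
Gr\"onwall's inequality gives $\sup_I|X|\le C(1+|X_\delta|+\sup_I|U|)$, and hence $\PP(O)\le n^{-2}$. By \eqref{eq:hell}, $\hat\PP(O)\le2\PP(O)+2\mathsf H^2=\tO(\lambda)$.

Let $\tau$ be the first time in $I$ at which $|X_t|\ge R$, or $1-\delta$ if there is none. Put $G=\int_\delta^\tau g_t(X_t)\,dt$. Under $\hat\PP$, It\^o's formula and \eqref{eq:kolm} give
\[
\hat\PP\big(\psi_\tau(X_\tau)\big)=\rho_0(\psi_\delta)+\hat\PP(G).
\]
By Lemma \ref{lem:reg}, the left side is $\hat\rho_1(\phi)+O(\delta+\hat\PP(O))$. Since $\psi_\delta$ is Lipschitz,
\[
\rho_0(\psi_\delta)=\rho_\delta(\psi_\delta)+O(\delta)=\rho_1(\phi)+O(\delta).
\]
Thus $\hat\rho_1(\phi)-\rho_1(\phi)=\hat\PP(G)+\tO(\lambda)$.

Finally, let $\mathcal E=\int_I\rho_t(|e_t|^2)^{1/2}dt=\tO(\sqrt\lambda)$. As $X_t\sim\rho_t$ under $\PP$,
\[
\|G\|_{L^2(\PP)}\le C\mathcal E,\qquad|\PP(G)-\mathcal L(\phi)|\le C\,\PP(O)^{1/2}\mathcal E,\qquad\|G\|_\infty\le CR\int_I(1+\|\hat b_t\|)\,dt=\tO(1).
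\]
Inequality \eqref{eq:hell} now gives $\hat\PP(G)=\mathcal L(\phi)+\tO(\lambda)$, as required.

\subsection{The deterministic sampler}

Let $\eta=0$. By Gr\"onwall's inequality, there is a fixed ball $\Omega'$ that contains every trajectory of $\dot x=b_t(x)+f_t$ with $\int_0^1|f_t|dt\le1$ and $x(1)\in\overline\Omega$. In particular, $\psi_t$ is supported in $\Omega'$. Let $\chi\in C_c^\infty$ equal $1$ on $\Omega'$, and put $\bar e_t=\chi e_t$. Then $g_t=\nabla\psi_t\cdot\bar e_t$.

Norms of $\bar e_t$ are taken with respect to Lebesgue measure. Theorem \ref{thm:learn} and Lemma \ref{lem:reg} give $\E\|\bar e_t\|_{L^2}^2\lesssim\lambda$ and $\E\|\bar e_t\|_{C^k}^2\lesssim1$. For $f$ supported in a fixed ball, the Gagliardo--Nirenberg inequalities read
\[
\|f\|_{H^1}\le C\|f\|_{L^2}^{1-1/k}\|f\|_{C^k}^{1/k},\qquad\|f\|_{C^1}\le C\|f\|_{L^2}^{a}\|f\|_{C^k}^{1-a},\qquad a=\frac{k-1}{k+d/2}>0 .
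\]
With H\"older's inequality, they give $\E\|\bar e_t\|_{H^1}^2\lesssim\lambda^{1-1/k}$ and $\E\|\bar e_t\|_{C^1}^2\lesssim\lambda^a$. Hence $\int_0^1\|\bar e_t\|_{C^1}dt\le1$ with probability tending to one. Fix a training set in this event.

For $u\in[0,1]$, let $X^u_t$ be the flow of $b_t+u\bar e_t$, started from a common $X_0\sim\rho_0$. Trajectories of $b+\bar e$ that end in $\Omega$ stay in $\Omega'$, so they are also trajectories of $\hat b$. Both flow maps are bijections, so their inverses agree on $\Omega$. Therefore $\hat\rho_1(\phi)=\E_{X_0}\phi(X^1_1)$. By \eqref{eq:kolm} and the chain rule,
\[
\hat\rho_1(\phi)-\rho_1(\phi)-\mathcal L(\phi)=\int_0^1\E_{X_0}\big[g_t(X_t^1)-g_t(X_t^0)\big]dt=\int_0^1\!\!\int_0^1\E_{X_0}\big[\nabla g_t(X_t^u)\cdot\partial_uX_t^u\big]du\,dt .
\]
The flows $X^u$ are bi-Lipschitz with a deterministic constant. So $X_t^u$ has a density bounded by $C$, and $|\partial_uX_t^u|\le C\int_0^1|\bar e_s(X_s^u)|ds$. By Cauchy--Schwarz, the last display is at most
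\[
C\int_0^1\|\bar e_t\|_{H^1}dt\int_0^1\|\bar e_s\|_{L^2}ds=\tO\big(\lambda^{1-1/(2k)}\big)
\]
in absolute value. \qed

\section{Proof of Theorem \ref{thm:match}}
\label{app:match}

\subsection{Matched noise}

Let $z$ be the $\eta$-noise, and fix $0<s<t<1$. In the time variable $\ell$, it is a stationary Ornstein--Uhlenbeck process. So on $[s,t]$,
\[
dz_u=-\eta\dot\ell_uz_u\,du+\sqrt{2\eta\dot\ell_u}\,dW'_u,
\]
where the increments of the Brownian motion $W'$ are independent of $(z_s,x_1)$. Using $\dot\ell=\omega/(\alpha\beta)$ and $\omega z=\dot\beta x-\beta y$, we obtain
\begin{align}
dx_u=y_u\,du+\alpha_u\,dz_u=\big[B_u(x_u)+(1+\eta)r_u\big]du+\sqrt{2\epsilon_u}\,dW'_u .
\end{align}
The training path thus obeys the equation of the sampler, with the residual as an extra drift. It\^o's formula and \eqref{eq:kolm} give
\begin{align}
\zeta_{s,t}&\equiv\psi_t(x_t)-\rho_1(\phi)-(1+\eta)\int_s^t\nabla\psi_u(x_u)\cdot r_u\,du\notag\\
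&=\psi_s(x_s)-\rho_1(\phi)+\int_s^t\sqrt{2\epsilon_u}\,\nabla\psi_u(x_u)\cdot dW'_u .
\label{eq:ito1}
\end{align}
By Lemma \ref{lem:reg}, the first line converges to $\zeta(\phi)$ in $L^2$ as $s\to0$ and $t\to1$. Along the exact sampler started from $\rho_s$, the same formula gives
\begin{align}
\label{eq:ito2}
\psi_t(X_t)-\rho_1(\phi)=\psi_s(X_s)-\rho_1(\phi)+\int_s^t\sqrt{2\epsilon_u}\,\nabla\psi_u(X_u)\cdot dW_u .
\end{align}
Both $x_u$ and $X_u$ have law $\rho_u$, and $\rho_u(\psi_u)=\rho_1(\phi)$. By the It\^o isometry, the right sides of \eqref{eq:ito1} and \eqref{eq:ito2} have the same second moment, namely
\[
\Var_{\rho_s}(\psi_s)+\int_s^t2\epsilon_u\,\rho_u(|\nabla\psi_u|^2)\,du .
\]
Hence $\E\,\zeta_{s,t}^2=\Var_{\rho_t}(\psi_t)$. In the limit, $\E\,\zeta(\phi)^2=\Var_{\rho_1}(\phi)$. This proves the ``if'' parts of (ii) and (iii).

The stochastic integral in \eqref{eq:ito1} is centered given $x_1$. Therefore
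\[
\big|\E[\zeta_{s,t}\mid x_1]\big|=\big|\E[\psi_s(x_s)\mid x_1]-\E\,\psi_s(x_s)\big|\le C\beta_s\big(|x_1|+\E|x_1|\big),
\]
which tends to $0$ with $s$. This proves (i) for the $\eta$-noise. By Fubini's theorem, the conditional mean of \eqref{eq:zeta} depends only on the one-time marginals of $z$. So (i) holds for every noise path.

\subsection{Unmatched noise}

Take $\rho_1=\mathcal N(0,\Id)$. Put $D=\alpha^2+\beta^2$ and $\vartheta=\arctan(\beta/\alpha)$, so that $\dot\vartheta=\omega/D$ and $e^{\ell}=\tan\vartheta$. Then
\[
b_t(x)=\frac{\dot D}{2D}x,\qquad r_t=\dot\vartheta\sqrt D\,(\cos\vartheta\;x_1-\sin\vartheta\;z_t).
\]
The sampler is linear, and its Jacobian from time $t$ to time $1$ is $D^{-1/2}\sin^\eta\vartheta\;\Id$. Let $\phi(x)=a^\top x$ with $|a|=1$. The terms in $x_1$ cancel in \eqref{eq:zeta}, leaving
\begin{align}
\label{eq:lin}
\zeta(\phi)=a^\top\bar z,\qquad\bar z=(1+\eta)\int_0^{\pi/2}\sin^{1+\eta}\vartheta\;z_{t(\vartheta)}\,d\vartheta .
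\end{align}
This $\phi$ is not compactly supported. However, the cutoffs $\phi_M(x)=\chi(x/M)\,a^\top x$ have uniformly bounded gradients that converge pointwise to $a$. By dominated convergence, $\zeta(\phi_M)\to\zeta(\phi)$ in $L^2$ and $\Var_{\rho_1}(\phi_M)\to1$. Calibration therefore requires $\E(a^\top\bar z)^2=1$ for every unit vector $a$.

For the $\kappa$-noise, this second moment is $V(\eta,\kappa)$ in \eqref{eq:V}. It is strictly decreasing in $\kappa$, and equals $1$ at $\kappa=\eta$ by the first part. This proves (ii).

For $\eta=0$, the weight $\sin\vartheta\,d\vartheta$ in \eqref{eq:lin} is a probability measure. So for every noise path,
\[
\E|\bar z|^2=d-\int_0^{\pi/2}\E\big|z_{t(\vartheta)}-\bar z\big|^2\sin\vartheta\,d\vartheta .
\]
Calibration forces $\E|\bar z|^2=d$. Hence, almost surely, $z_t=\bar z$ for almost every $t$. This proves (iii). \qed

\section{Proofs of Theorem \ref{thm:bvm} and Corollary \ref{cor:exch}}
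\label{app:bayes}

\begin{lemma}
\label{lem:clt}
Let $(x_1^i,Y^i)$ be i.i.d., with $Y^i\in\HH^*$, $\E\|Y\|_*^2<\infty$ and $\E[Y\mid x_1]=0$. Then the law of $n^{-1/2}\sum_iY^i$ given $\mathcal D$ converges in $d_{\mathrm{BL}}$, in probability, to the centered Gaussian with the covariance of $Y$.
\end{lemma}

\begin{proof}
Let $\Pi_N$ be the projection on the first $N$ vectors of an orthonormal basis. Given $\mathcal D$, the vectors $\Pi_NY^i$ are independent and centered. By the strong law, their average conditional covariance converges almost surely to the covariance of $\Pi_NY$. The strong law also gives, for each integer $M$,
\[
\frac1n\sum_i\E\big[\|Y^i\|_*^2\,1_{\|Y^i\|_*>M}\,\big|\,x_1^i\big]\longrightarrow\E\big[\|Y\|_*^2\,1_{\|Y\|_*>M}\big].
\]
This implies Lindeberg's condition, so the claim holds for the projected sums. The remaining part of the normalized sum has second moment $\E\|Y-\Pi_NY\|_*^2$ for every $n$, as does the remaining part of the Gaussian. This quantity tends to $0$ as $N\to\infty$.
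\end{proof}

Adding a term $A_n=o_P(1)$ does not affect such a limit. Indeed, it changes the conditional law by at most $\E[2\wedge\|A_n\|_*\mid\mathcal D]$ in $d_{\mathrm{BL}}$, and this tends to $0$ in $L^1$.

\paragraph*{Proof of Theorem \ref{thm:bvm}} By Theorems \ref{thm:gen} and \ref{thm:match}(i), the lemma applies to $\sqrt n(\hat\rho_1-\emp)$ with $Y=-\zeta$. The conditional limit is the centered Gaussian with the covariance of $\zeta$.

If the base measure has mass $M$, a posterior draw can be written as
\[
\rho_{\mathrm{post}}=(1-U)\,\frac{\sum_iE_i\delta_{x_1^i}}{\sum_iE_i}+UQ .
\]
Here the $E_i$ are independent standard exponentials, $Q$ is a draw from the prior, and $U\sim\mathrm{Beta}(M,n)$ is $O_P(1/n)$. Probability measures are bounded in $\HH^*$, and $\|\emp-\rho_1\|_*=o_P(1)$. Therefore
\[
\sqrt n(\rho_{\mathrm{post}}-\emp)=n^{-1/2}\sum_i(E_i-1)(\delta_{x_1^i}-\rho_1)+o_P(1).
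\]
By the lemma, the conditional limit is $\GG$, as is classical \cite{lo}.

The two Gaussian limits coincide exactly when $\E\,\zeta(\phi)^2=\Var_{\rho_1}(\phi)$ on the dense subspace $C_c^\infty(\Omega)$ of $\HH$. This holds for all targets and all $\Omega$ exactly when the noise is calibrated. Theorem \ref{thm:match}(ii) concludes. \qed

\paragraph*{Proof of Corollary \ref{cor:exch}} The vectors $(\delta_{x_1^i}-\rho_1,\zeta^{i1},\dots,\zeta^{iJ})$ are i.i.d., centered and square integrable. Given $x_1^i$, the $\zeta^{ij}$ are independent and centered, so the $J+1$ components are uncorrelated. Each has the covariance of $\GG$. The central limit theorem in Hilbert space and Theorem \ref{thm:gen} give the joint limit in (i). With $J=m$, they also give (ii) for fixed $m$.

If $\phi\ne0$, then $\Var_{\rho_1}(\phi)>0$, because $\phi$ is continuous and compactly supported and $\rho_1$ has full support. The rank of the first limit variable among the $J+1$ is then uniform. It is neither the smallest nor the largest with probability $(J-1)/(J+1)$.

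Finally, for any noise path the $\zeta^{ij}$ are centered and uncorrelated, so
\[
n\,\E\Big\|\frac1{nm}\sum_{i,j}\zeta^{ij}\Big\|_*^2=\frac{\E\|\zeta\|_*^2}m .
\]
This vanishes as $m\to\infty$, which leaves the limit $\GG$ of $\sqrt n(\emp-\rho_1)$. \qed

\section{Proof of Proposition \ref{prop:exact}}
\label{app:exact}

Here $y_t^i=\dot x_t^i$. After centering and an orthogonal change of basis in the sample index, the noise and the data become independent $d\times(n-1)$ Gaussian matrices $Z$ and $X$. The centered inputs at time $t$ become $\alpha_tZ+\beta_tX$.

\paragraph*{Part (i)} Since $(n-1)d\ge2$, $Z$ and $X$ are almost surely linearly independent. So $S_t>0$ for all $t$. Least squares gives
\[
\hat b_t(x)=\dot{\bar x}_t+\frac{\dot S_t}{2S_t}(x-\bar x_t).
\]
Hence $(X_t-\bar x_t)/\sqrt{S_t}$ is constant along the learnt flow, which gives the formulas for $\hat\mu$ and $\hat\sigma$.

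The variables $S_0\sim\chi^2_{(n-1)d}$ and $\bar x_0\sim\mathcal N(0,\Id/n)$ are independent of each other and of $\mathcal D$. So given $\mathcal D$,
\[
S_1/\hat\sigma^2\sim\chi^2_{(n-1)d},\qquad\hat\mu\mid\hat\sigma\sim\mathcal N(\bar x_1,\hat\sigma^2\Id/n).
\]
The posterior density is proportional to $\sigma^{-nd-1}\exp\big(-(S_1+n|\mu-\bar x_1|^2)/(2\sigma^2)\big)$, which describes the same law.

\paragraph*{Part (ii)} The $d\times(n-1)$ matrices of rank less than $d$ form a cone, which is a finite union of manifolds of codimension at least $n-d\ge2$. For fixed $X$ of full rank, the set of $Z$ such that $Z+aX$ lies in this cone for some $a\ge0$ is therefore Lebesgue-null. So the empirical covariance $M_t$ of the $x_t^i$ is almost surely invertible for all $t\in[0,1]$.

Least squares gives $\hat b_t(x)=\dot{\bar x}_t+A_t(x-\bar x_t)$, with
\[
A_tM_t=\frac1n\sum_i(\dot x_t^i-\dot{\bar x}_t)(x_t^i-\bar x_t)^\top,\qquad\text{so that}\qquad\dot M_t=A_tM_t+M_tA_t^\top .
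\]
Thus $\bar x_t$ and $M_t$ solve the equations for the mean and covariance of a Gaussian transported by $\hat b$. The learnt flow map is therefore an invertible affine map that sends $\Gamma_0=\mathcal N(\bar x_0,M_0)$ to $\Gamma_1$. It sends $\rho_0$ to $\hat\rho_1$ by definition. By invariance,
\[
\mathsf D(\hat\rho_1,\Gamma_1)=\mathsf D(\rho_0,\Gamma_0),
\]
and the right side is independent of $\mathcal D$. Applying to the data an affine map that sends $\rho_1$ to $\rho_0$ shows that $\mathsf D(\rho_1,\Gamma_1)$ has the same law as $\mathsf D(\rho_0,\Gamma_0)$. \qed

\end{document}
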